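\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theo}{\bfseries Theorem}[section]
\newtheorem{prop}[theo]{\bfseries Proposition}
\newtheorem{lem}[theo]{\bfseries Lemma}
\theoremstyle{definition}
\newtheorem{defi}{\bfseries Definition}[section]
\newtheorem{exam}{\bfseries Example}[section]
\newtheorem{rem}{\bfseries Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[The complement property and low-rank recovery]{The Complement Property and Almost Everywhere Recovery of Low-rank Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complement property of a frame says that its lifted analysis operator annihilates no matrix of rank one. We determine what this kind of condition implies about generic signals, for arbitrary linear measurements and in every rank. Let $1\le q<\min\{n,m\}$, and let $\Theta$ be a linear map on the complex $n\times m$ matrices whose kernel contains no nonzero matrix of rank at most $q$. We prove that $\Theta$ determines a generic matrix of rank $q$, among all matrices of rank at most $q$, if and only if $\rank\Theta>q(n+m-q)$, with one exception: $q=1$, $n=m$, and $\Theta$ is invariant under transposition after a change of basis. No genericity of $\Theta$ is assumed. Consequently, an operator-valued frame for $\C^n$ with the complement property recovers almost every signal, unless it is real in some basis or its operators span only $2n-1$ dimensions. We also locate the largest dimension of a phase-retrievable subspace of a complex frame within a sharp factor of two, and answer two questions of Han, Juste, Li and Sun on real frames.
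\end{abstract}
\maketitle

\section{Introduction}

A {\it frame} for $H=\R^n$ or $\C^n$ is a finite spanning sequence $\F=\{f_i\}_{i=1}^N$. It is {\it phase-retrievable} if the numbers $|\langle x,f_i\rangle|^2$ determine every $x\in H$ up to a unimodular scalar. It has the {\it complement property} if, whenever it is split into two parts, one of the parts spans $H$. In the real case the two properties are equivalent \cite{BCE}. In the complex case the complement property is necessary, but far from sufficient \cite{BCMN}.

Han, Juste, Li and Sun \cite{HJLS} asked how much can be recovered by a given frame that is not phase-retrievable. They proposed to measure this by the matrices of rank at most two in the kernel of the lifted analysis operator $A\mapsto(\langle Af_i,f_i\rangle)_i$. For real frames they proved that the largest dimension of a phase-retrievable subspace is
\begin{equation}\label{eq:d}
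d(\F)=\min_{\Lambda\subseteq\{1,\dots,N\}}\max\{\dim\spn\F_\Lambda,\ \dim\spn\F_{\Lambda^c}\},
\end{equation}
where $\F_\Lambda=\{f_i\}_{i\in\Lambda}$. Their argument depends on the sufficiency of the complement property, and so it does not apply to complex signals.

The complement property is itself a condition on the same kernel. Since $uv^*$ is mapped to $(\langle u,f_i\rangle\overline{\langle v,f_i\rangle})_i$, it says that the kernel contains no matrix of rank one. We are thus led to ask how much ambiguity is compatible with the absence of matrices of small rank from the kernel. This question makes sense for all linear measurements of matrices.

Throughout the paper $1\le q<\min\{n,m\}$, and $\M_q$ is the variety of complex $n\times m$ matrices of rank at most $q$. Its dimension is
$$\delta_q=q(n+m-q).$$
A statement holds for a {\it generic} point of an irreducible variety if it holds on a nonempty Zariski open subset.

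\begin{defi}
A linear map $\Theta$ on $\C^{n\times m}$ has the {\it $q$-complement property} if $\ker\Theta\cap\M_q=\{0\}$. It is {\it symmetric} if $n=m$ and there is an invertible matrix $S$ such that $\Theta(AS)=\Theta(A^tS)$ for all $A$.
\end{defi}

The corresponding spaces of measurements are called $q$-transitive in operator theory \cite{Az,DMR} and $q$-generic in commutative algebra \cite{Ei}. The property says only that the zero matrix is determined within $\M_q$ by its measurements. Our main theorem shows that, apart from two visible obstructions, almost every matrix is then determined as well.

\begin{theo}\label{main}
Let $\Theta$ have the $q$-complement property. Then $\rank\Theta\ge\delta_q$. Let $D$ be the number of $B\in\M_q$ with $\Theta(B)=\Theta(A)$, for a generic $A\in\M_q$.
\begin{enumerate}
\item[(i)] If $\rank\Theta=\delta_q$, then $D=\deg\PP\M_q\ge2$.
\item[(ii)] If $\rank\Theta>\delta_q$, $q=1$ and $\Theta$ is symmetric, then $D=2$.
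\item[(iii)] In every other case $D=1$.
\end{enumerate}
\end{theo}

We apply this to phase retrieval in the setting of \cite{HJ}, which includes frames, fusion frames and quantum measurements.

\begin{defi}
An {\it operator-valued frame} for $\C^n$ is a sequence $\F=\{F_i\}_{i=1}^N$ of positive semidefinite matrices with an invertible sum. We put $\Theta_\F(A)=(\tr F_iA)_{i=1}^N$ for $A\in\C^{n\times n}$, and
$$\nu(\F)=\rank\Theta_\F=\dim\spn\{F_i\}_{i=1}^N.$$
We say that $\F$ has the $q$-complement property if $\Theta_\F$ does, and we omit $q$ when $q=1$. We call $\F$ {\it real} if there is a conjugate-linear map $J$ on $\C^n$ with $J^2=I$ and $\langle F_iJx,Jx\rangle=\langle F_ix,x\rangle$ for all $i$ and $x$.
\end{defi}

The measurements of a signal $x$ are the numbers $\langle F_ix,x\rangle$, and an ordinary frame corresponds to $F_i=f_if_i^*$. To be real means that all the forms $\langle F_i\,\cdot,\cdot\rangle$ have real matrices in a common basis.

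The $q$-complement property is exactly what is needed for every positive semidefinite matrix of rank at most $q$ to be determined, among such matrices, up to finitely many possibilities. One direction is contained in Lemma \ref{basic} below. For the other, suppose that $G,G'\in\C^{n\times q}$ and $0\ne G'G^*\in\ker\Theta_\F$. Then the infinitely many matrices $(G+\lambda G')(G+\lambda G')^*$, $|\lambda|=1$, have the same measurements.

\begin{theo}\label{frames}
Let $\F$ be an operator-valued frame for $\C^n$, $n\ge2$, with the complement property. Identify signals that differ by a unimodular scalar.
\begin{enumerate}
\item[(i)] If $\nu(\F)=2n-1$, then almost every signal shares its measurements with another signal.
\item[(ii)] If $\nu(\F)\ge2n$ and $\F$ is real, then almost every signal $x$ shares its measurements with $Jx$ and with no other signal.
\item[(iii)] If $\nu(\F)\ge2n$ and $\F$ is not real, then almost every signal is determined by its measurements.
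\end{enumerate}
Moreover, suppose that $2\le q<n$, that $\F$ has the $q$-complement property and that $\nu(\F)>q(2n-q)$. Then, for almost every $G\in\C^{n\times q}$, the matrix $GG^*$ is determined within $\M_q$ by its measurements.
\end{theo}

For {\it generic} measurements the corresponding statements are known. Balan, Casazza and Edidin \cite{BCE} treated $2n$ generic vectors, and Huang, Rong, Wang and Xu \cite{HRWX} treated $2n$ generic Hermitian matrices of prescribed ranks. Rong, Wang and Xu \cite{RWX} showed that $\delta_q+1$ generic measurements recover almost every matrix of rank $q$; see also \cite{BGMV}. Xu \cite{Xu} recently proved that $2n-1$ vectors never recover almost every signal. The problem of finding conditions on a given system was raised in \cite{FMNW} for frames and in \cite{HRWX} for Hermitian measurements. Theorems \ref{main} and \ref{frames} solve it for all systems with the complement property, at the same number of measurements as in the generic results.

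We do not treat systems without the complement property, for which both outcomes occur. The first row and column determine a generic matrix of rank one, while the two diagonal blocks of a $2\times2$ block matrix do not.

Geometrically, Theorem \ref{main} classifies the linear projections of $\PP\M_q$, from a center disjoint from it, that are not birational onto their image. For $q=1$, the degrees of the images arising from generic frames are computed in \cite{BCK}. The analogous problem for Grassmannians is studied in \cite{HSZ}, where the projections invariant under an automorphism are identified. The main point of our proof is to produce such an automorphism. The relation ``having the same measurements'' acts on the cohomology of a product of two projective spaces, and a multiple of this action is an idempotent matrix with nonnegative entries. Very few such matrices commute with the hyperplane class.

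We prove the case $q=1$ in Section 2 and deduce the general case in Section 3. Section 4 contains the proof of Theorem \ref{frames} and a complex counterpart of the subspace theorem of \cite{HJLS}: the largest dimension of a phase-retrievable subspace lies between $\lceil d(\F)/2\rceil$ and $d(\F)$, and both bounds are attained. Section 5 is elementary and independent of the others. It answers two questions from \cite{HJLS} on real frames.

We identify $\C^{n\times m}$ with $V\otimes W$, where $V=\C^n$ and $W=\C^m$. If $A$ has rank $q$, column space $U$ and row space $U'$, then the tangent space to $\M_q$ at $A$ is
$$T_A=T_{U,U'}=U\otimes W+V\otimes U'.$$
We record some standard facts for later use.

\begin{lem}\label{basic}
Let $\Theta$ have the $q$-complement property, and let $Y=\Theta(\M_q)$.
\begin{enumerate}
\item[(a)] $Y$ is a closed cone of dimension $\delta_q$ that spans the range of $\Theta$. The maps $\M_q\to Y$ and $\PP\M_q\to\PP Y$ are finite morphisms. They have the same degree $D$, and $D\cdot\deg\PP Y=\deg\PP\M_q$.
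\item[(b)] There is a dense open cone $Y_0$ of smooth points of $Y$ over which $\M_q\to Y$ is an unramified covering with $D$ sheets. Every $B\in\M_q$ over $Y_0$ has rank $q$, and $\Theta$ maps $T_B$ isomorphically onto the tangent space to $Y$ at $\Theta(B)$.
\end{enumerate}
\end{lem}

\begin{proof}
A linear projection of a projective variety from a disjoint center is finite, and it pulls the hyperplane class back to the hyperplane class. This gives (a). Part (b) is generic smoothness, after removing the lower-dimensional set $\Theta(\M_{q-1})$.
\end{proof}

In particular $\rank\Theta\ge\delta_q$, with equality if and only if $\deg\PP Y=1$. Since $\M_q$ is not a linear space, part (i) of Theorem \ref{main} follows.

\section{Matrices of rank one}

In this section we prove Theorem \ref{main} for $q=1$. A symmetric map clearly has $D\ge2$, so it suffices to prove the following.

\begin{theo}\label{rankone}
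Let $\Theta$ have the $1$-complement property, and suppose that $\rank\Theta\ge n+m$. Then either $D=1$, or $D=2$ and $\Theta$ is symmetric.
\end{theo}

We first need some notation and three lemmas. Put $r=n-1$, $s=m-1$ and $X=\PP V\times\PP W$, and let $\pi:X\to\PP Y$ be the finite morphism $(x,y)\mapsto[\Theta(x\otimes y)]$. We use the same letter for a nonzero vector and for its projective class. The cohomology ring of $X$, which is also its Chow ring, is
$$R=\R[a,b]/(a^{r+1},b^{s+1}),$$
where $a$ and $b$ are the hyperplane classes of the two factors. Let $R_j$ be its part of degree $j$. The class $h=a+b$ is the pullback by $\pi$ of the hyperplane class. By Lemma \ref{basic},
\begin{equation}\label{eq:deg}
D\cdot\deg\PP Y=\binom{r+s}{r}.
\end{equation}

\begin{lem}\label{eigen}
If $x,x'\in V$ are nonzero and $\Theta(x\otimes W)\subseteq\Theta(x'\otimes W)$, then $x$ and $x'$ are proportional. The same holds with the roles of $V$ and $W$ exchanged.
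\end{lem}

\begin{proof}
There is a linear map $g$ on $W$ with $\Theta(x\otimes w)=\Theta(x'\otimes gw)$ for all $w$. Choose $w\ne0$ with $gw=\lambda w$. Then $\Theta((x-\lambda x')\otimes w)=0$, and hence $x=\lambda x'$.
\end{proof}

Let $\Gamma\subseteq X\times X$ be the closure of
$$\{(\xi',\xi):\ \pi(\xi')=\pi(\xi)\in\PP Y_0\},$$
regarded as a reduced cycle. All its components have dimension $r+s$, and the diagonal $\Delta$ is one of them. The projections $p_1,p_2:X\times X\to X$ are finite on $\Gamma$, and so they map each component onto $X$. Define a degree-preserving linear map $T:R\to R$ by
$$T\alpha=p_{2*}(p_1^*\alpha\cdot[\Gamma]).$$
Write $a_t=p_t^*a$ and $b_t=p_t^*b$. If $i+j=k+l$, then
\begin{equation}\label{eq:coef}
\text{the coefficient of $a^kb^l$ in $T(a^ib^j)$ is }\int_\Gamma a_1^ib_1^ja_2^{r-k}b_2^{s-l}.
\end{equation}

\begin{lem}\label{operator}
The map $T$ has the following properties.
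\begin{enumerate}
\item[(T1)] $T1=D$, and $T(h\alpha)=hT\alpha$ for all $\alpha\in R$.
\item[(T2)] In the basis of monomials, $T-I$ has nonnegative entries.
\item[(T3)] $T^2=DT$.
\end{enumerate}
\end{lem}

\begin{proof}
The projection $p_2$ has degree $D$ on $\Gamma$, so $T1=D$. Since $\pi p_1=\pi p_2$ on $\Gamma$, we have $p_1^*h\cdot[\Gamma]=p_2^*h\cdot[\Gamma]$. The projection formula now gives (T1).

The entries of $T-I$ are the integrals \eqref{eq:coef} with $\Gamma$ replaced by the effective cycle $\Gamma-\Delta$. They are nonnegative because $a_1,b_1,a_2,b_2$ are classes of linear systems without base points. This is (T2).

The map $T^2$ is induced by the composite correspondence
$$p_{13*}\big([\Gamma\times X]\cdot[X\times\Gamma]\big),$$
see \cite[\S16.1]{Fu}. Since $X^3$ is smooth, every component of $(\Gamma\times X)\cap(X\times\Gamma)$ has dimension at least $r+s$. On the other hand, this set consists of triples with a common image under $\pi$, so it is finite over $\PP Y$. Hence the intersection is proper and each of its components maps onto $\PP Y$. We may therefore compute all multiplicities over $\PP Y_0$.

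Over $\PP Y_0$ the set $\Gamma$ is locally a disjoint union of graphs of biholomorphic maps. So the intersection is transversal there, and it consists of all triples in a common fiber of $\pi$. Forgetting the middle point is a $D$-to-one map onto $\Gamma$. The composite correspondence is thus $D[\Gamma]$, which proves (T3).
\end{proof}

For $0\le j\le\min\{r,s\}$ put
\begin{equation}\label{eq:P}
P_j=\sum_{i=0}^j(-1)^i\binom ji(r-i)!\,(s-j+i)!\;a^ib^{j-i}.
\end{equation}

\begin{lem}\label{primitive}
The classes $h^tP_j$, with $0\le j\le\min\{r,s\}$ and $0\le t\le r+s-2j$, form a basis of $R$. For each $j$, either $TP_j=0$ or $TP_j=DP_j$.
\end{lem}

\begin{proof}
For $2j\le r+s$, a class in $R_j$ is called primitive if it is annihilated by $h^{r+s-2j+1}$. By the hard Lefschetz theorem the primitive classes form a space of dimension $\dim R_j-\dim R_{j-1}$. This number is one for $j\le\min\{r,s\}$, and zero otherwise.

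We claim that $P_j$ is primitive. This is clear for $j=0$. For $j\ge1$, by Poincar\'e duality it suffices to check that $h^{r+s-2j+1}P_j$ pairs to zero with $a^kb^{j-1-k}$ for $0\le k\le j-1$. With $(t)_k=t(t-1)\cdots(t-k+1)$, this pairing is
$$(r+s-2j+1)!\sum_{i=0}^j(-1)^i\binom ji(r-i)_k\,(s-j+i)_{j-1-k}.$$
The sum is a $j$-th finite difference of a polynomial in $i$ of degree $j-1$, so it vanishes.

The first assertion is now the Lefschetz decomposition. By (T1), $T$ preserves each primitive space, so $P_j$ is an eigenvector. By (T3) its eigenvalue is $0$ or $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rankone}]
The proof has four steps.

\medskip
(I). {\it There is an index $j\ge1$ with $TP_j=DP_j$.}

Suppose not. By Lemma \ref{primitive} and (T1), $Ta^r=ch^r$ for some number $c$. The coefficient of $a^r$ in $h^r$ is one, so $c\ge1$ by (T2). Multiply the identity by $h^s$. We have $a^rh^s=a^rb^s$ and $h^{r+s}=\binom{r+s}ra^rb^s$, and $T$ is multiplication by $D$ on $R_{r+s}$. Therefore $D=c\binom{r+s}r$.

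Together with \eqref{eq:deg} this gives $\deg\PP Y=1$. Hence $\rank\Theta=n+m-1$, contrary to our assumption.

\medskip
(II). {\it Either $Ta=Da$, or $r=s\ge2$ and $T(ab)=Dab$.}

Let $j\ge1$ be the smallest index as in (I). The map $\Pi=T/D$ is idempotent on $R_j$, and its range there is spanned by $h^j$ and $P_j$. Represent $\sum_i\binom jiz_ia^ib^{j-i}$ by the vector $(z_0,\dots,z_j)$. Then $h^j$ is the vector $\mathbf 1=(1,\dots,1)$, and $P_j$ is the vector $z$ with
$$z_i=(-1)^ig_i,\qquad g_i=(r-i)!\,(s-j+i)!.$$
By (T1) and (T2), the matrix of $\Pi$ in these coordinates has nonnegative entries, row sums equal to one, and positive diagonal entries.

We now use the familiar argument that the range of a faithful conditional expectation is an algebra. Let $z^2$ be the entrywise square of $z$. By Jensen's inequality,
$$w=\Pi(z^2)-(\Pi z)^2=\Pi(z^2)-z^2$$
has nonnegative entries. Since $\Pi^2=\Pi$, we have $\Pi w=0$. The positive diagonal of $\Pi$ then forces $w=0$. Thus $z^2$ is in the range of $\Pi$, which is the span of $\mathbf 1$ and $z$. So the entries of $z$ satisfy a quadratic equation and take at most two values.

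The signs of the $z_i$ alternate, and therefore $g_{i+2}=g_i$ for $0\le i\le j-2$. However,
$$\frac{g_{i+2}}{g_i}=\frac{(s-j+i+1)(s-j+i+2)}{(r-i)(r-i-1)}$$
is strictly increasing in $i$. It follows that $j\le2$.

If $j=1$, then $\Pi$ is the identity on $R_1$, and $Ta=Da$. If $j=2$, then $s(s-1)=r(r-1)$, so $r=s\ge2$. In that case the span of $\mathbf 1$ and $z$ contains $(0,1,0)$, and so $T(ab)=Dab$.

\medskip
(III). {\it The fibers of $\Gamma$ over $\PP V$.}

Write the points of $\Gamma$ as $((x',y'),(x,y))$, and let $\Gamma_x$ be the set of those with a given $x$. For a generic $x$ all components of $\Gamma_x$ have dimension $s$, and $a_2^r\cdot[\Gamma]$ is a combination of their classes with positive coefficients. Let $C$ be such a component. It is finite over $\{x\}\times\PP W$, so it maps onto this set and $b_2$ is ample on $C$. We claim that $x'$ is constant on $C$ in the first case of (II), and that $x'$ or $y'$ is constant on $C$ in the second case.

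In the first case the coefficient of $b$ in $Ta$ is zero. The contribution of each component of $\Gamma_x$ to \eqref{eq:coef} is nonnegative, so $\int_Ca_1b_2^{s-1}=0$. If $x'$ were not constant, a generic hyperplane of $\PP V$ would pull back to a nonempty divisor on $C$. This divisor would have positive degree with respect to $b_2$, a contradiction.

In the second case the coefficient of $b^2$ in $T(ab)$ is zero, and likewise $\int_Ca_1b_1b_2^{s-2}=0$. Suppose that neither $x'$ nor $y'$ is constant. Generic hyperplanes of $\PP V$ and $\PP W$ then pull back to nonempty divisors $E$ and $E'$ on the normalization of $C$. Their intersection is empty or has pure codimension two, and its degree is zero. So $E$ and $E'$ are disjoint. But $E+E'$ is ample, since its class is $p_1^*h$ and $p_1$ is finite on $C$. An effective ample divisor on a normal projective variety of dimension at least two is connected \cite[III, Corollary 7.9]{Ha}. This contradiction proves the claim.

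\medskip
(IV). {\it Conclusion.}

If $x'$ is constant on $C$, then $\Theta(x\otimes W)\subseteq\Theta(x'\otimes W)$, and $x'=x$ by Lemma \ref{eigen}. As $\Theta$ is injective on $x\otimes W$, we get $C\subseteq\Delta$. Thus $D=1$ in the first case of (II).

Consider the second case, where $n=m$. If $y'$ is constant on $C$, then $\Theta(x\otimes W)=\Theta(V\otimes y')$, because one inclusion holds and both spaces have dimension $n$. By Lemma \ref{eigen}, at most one $y'\in\PP W$ satisfies this for the given $x$. Once $y'$ is known, $x'$ is determined by $(x,y)$. Hence $D\le2$.

Suppose that $D=2$. Then $\Gamma$ has exactly one component $Z$ other than $\Delta$. The map $p_2:Z\to X$ is finite and birational, and $X$ is normal, so it is an isomorphism. Thus $\sigma=p_1p_2^{-1}$ is a morphism of $X$ with $\sigma^2=\mathrm{id}$ and $\pi\sigma=\pi$.

Every automorphism of $\PP^r\times\PP^r$ is a pair of projective linear maps, possibly followed by the exchange of the factors. Here $y'$ depends only on $x$, so the factors are exchanged. Since $\sigma$ is an involution, there is an isomorphism $\tau:V\to W$ with $\sigma(x,y)=(\tau^{-1}y,\tau x)$. Consequently
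$$\Theta(u\otimes\tau v)=c(u,v)\,\Theta(v\otimes\tau u)$$
for all nonzero $u,v\in V$, with a scalar $c(u,v)$. The two vectors never vanish, so $c$ is a regular function on $\PP V\times\PP V$ and hence a constant. Taking $u=v$ gives $c=1$. Therefore $\Theta$ is symmetric, with $S=\tau^t$.
\end{proof}

\section{Matrices of higher rank}

We reduce the general case of Theorem \ref{main} to Theorem \ref{rankone}. Our tools are contact loci and tangential projections, whose use in uniqueness problems comes from the theory of secant varieties \cite{CC} and from global rigidity \cite{Co,GHT}. Throughout this section $\Theta$ has the $q$-complement property and $L=\ker\Theta$.

The first lemma is a special case of the standard bounds on the codimension of determinantal loci. We include a direct proof.

\begin{lem}\label{dim}
The set $\mathcal I$ of matrices of rank $q+1$ in $L$ has dimension at most $n+m-2q-1$. If $q=1$ and $D=1$, then the inequality is strict.
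\end{lem}

\begin{proof}
Let $Q\in\mathcal I$. In suitable bases of its column and row spaces, $Q$ is the identity matrix of order $q+1$. The idempotents $B$ of rank one and of this order form a variety of dimension $2q$. For each of them $B-Q$ has rank $q$.

Hence the pairs $(Q,B)\in\mathcal I\times\M_1$ with $B-Q\in\M_q$ form a set of dimension at least $\dim\mathcal I+2q$. Since $\Theta(B-Q)=\Theta(B)$, Lemma \ref{basic} shows that each $B$ occurs in only finitely many pairs. So $\dim\mathcal I+2q\le\dim\M_1=n+m-1$. If equality holds, then a generic $B\in\M_1$ occurs in some pair. For $q=1$ this means that $D\ge2$.
\end{proof}

For $q$-dimensional subspaces $U\subseteq V$ and $U'\subseteq W$ define
$$K=\{v\in V: v\otimes W\subseteq T_{U,U'}+L\},\qquad K'=\{w\in W: V\otimes w\subseteq T_{U,U'}+L\}.$$
These are subspaces containing $U$ and $U'$. Let $e$ and $e'$ be the values of $\dim K-q$ and $\dim K'-q$ for a generic pair $(U,U')$.

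\begin{lem}\label{contact}
Let $A\in\M_q$ be generic, with column space $U$ and row space $U'$.
\begin{enumerate}
\item[(a)] Every $B\in\M_q$ with $\Theta(B)=\Theta(A)$ lies in $K\otimes K'$.
\item[(b)] If $q=1$, then $D\ge\binom{e+e'}{e}$.
\end{enumerate}
\end{lem}

\begin{proof}
For a matrix $B$ of rank $q$, the inclusion $\Theta(T_B)\subseteq\Theta(T_A)$ is equivalent to $B\in K\otimes K'$. By Lemma \ref{basic}(b), if $B$ lies over $Y_0$, then this inclusion holds exactly when $Y$ has the same tangent space at $\Theta(B)$ as at $\Theta(A)$. This proves (a).

For (b) we use the linearity of the fibers of the Gauss map \cite{GH}, \cite[Chapter I, Theorem 2.3]{Zak}: for a generic point of an irreducible complex projective variety, the closure of the set of smooth points with the same embedded tangent space is a linear space. Let $G\subseteq\PP Y$ be this linear space for the point $[\Theta(A)]$.

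By the first paragraph, $G$ and $\pi(\PP K\times\PP K')$ have the same nonempty intersection with the open set $\PP Y_0$. Both are closed and irreducible, so they are equal. Thus $\pi$ maps the Segre variety $\PP K\times\PP K'$, which has degree $\binom{e+e'}e$, finitely onto a linear space. A generic point of $G$ therefore has $\binom{e+e'}e$ preimages in $\PP K\times\PP K'$. It lies in $\PP Y_0$, so it has exactly $D$ preimages in all.
\end{proof}

Let $u\in V$ and $u'\in W$ be nonzero. A bar will denote images in the quotients $\bar V=V/\C u$, $\bar W=W/\C u'$ and $\bar V\otimes\bar W$. Let $\bar\Theta$ be the quotient map of $\bar V\otimes\bar W$ by $\bar L$.

\begin{lem}\label{reduce}
Let $q\ge2$, and let $u,u'$ be generic. Then $\bar\Theta$ has the $(q-1)$-complement property. The three numbers $\rank\Theta-\delta_q$, $e$ and $e'$ are unchanged when $(\Theta,n,m,q)$ is replaced by $(\bar\Theta,n-1,m-1,q-1)$.
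\end{lem}

\begin{proof}
We first show that $\rank\bar Q\ge q$ for every nonzero $Q\in L$. Passing to the quotient lowers the rank by at most two, so only the matrices $Q\in\mathcal I$ need to be considered. The rank of such a $Q$ drops by two only if $u$ lies in its column space and $u'$ lies in its row space. Choose bases of these spaces in which $Q$ is the identity. Then $\bar Q$ is represented by the standard bilinear pairing between the annihilators of $u$ and $u'$, and this pairing is degenerate exactly when $u^tu'=0$.

The bad pairs $(u,u')$ for a given $Q$ therefore have codimension
$$(n-q-1)+(m-q-1)+1=n+m-2q-1.$$
By Lemma \ref{dim}, $\dim\PP\mathcal I\le n+m-2q-2$. So a generic pair is bad for no $Q$.

It follows that $\bar\Theta$ has the $(q-1)$-complement property and that $\dim\bar L=\dim L$. Hence $\rank\bar\Theta=\rank\Theta-(n+m-1)$. Since
$$(q-1)(n+m-q-1)=\delta_q-(n+m-1),$$
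the first of the three numbers is unchanged.

Now let $u\in U$ and $u'\in U'$. The kernel $u\otimes W+V\otimes u'$ of the map $Q\mapsto\bar Q$ is contained in $T_{U,U'}$. So $T_{U,U'}+L$ is the full preimage of $T_{\bar U,\bar U'}+\bar L$. It follows that the spaces attached to $(\bar U,\bar U')$ are $K/\C u$ and $K'/\C u'$. If $(u,u')$ and then $(\bar U,\bar U')$ are chosen generically, the pair $(U,U')$ is generic. Hence $e$ and $e'$ are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Only the case $q\ge2$, $\rank\Theta>\delta_q$ remains. Apply Lemma \ref{reduce} $q-1$ times. The resulting map satisfies the hypotheses of Theorem \ref{rankone}, so its degree is at most two. By Lemma \ref{contact}(b),
\begin{equation}\label{eq:ee}
\binom{e+e'}{e}\le2.
\end{equation}

Suppose that $D\ge2$. For a generic $A\in\M_q$ choose $B\in\M_q$ with $B\ne A$ and $\Theta(B)=\Theta(A)$. The matrix $Q=A-B$ has rank at least $q+1$, and it lies in $K\otimes K'$ by Lemma \ref{contact}(a). So $e,e'\ge1$, and \eqref{eq:ee} gives $e=e'=1$. Thus $Q\in\mathcal I$, and $U$ and $U'$ are hyperplanes in its column and row spaces.

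The pairs $(U,U')$ that arise in this way form a set of dimension at most $\dim\PP\mathcal I+2q\le n+m-2$. This set contains a generic pair, so $q(n+m-2q)\le n+m-2$. Equivalently,
$$(q-1)(n+m-2q-2)\le0.$$
Since $q\ge2$, this forces $n=m=q+1$. Then $\delta_q=nm-1$, and $\rank\Theta>\delta_q$ means that $L=\{0\}$. This contradicts $Q\ne0$. Hence $D=1$.
\end{proof}

\section{Phase retrieval and phase-retrievable subspaces}

We pass from generic complex matrices to almost all signals by the following fact. If $p(z,w)$ is a nonzero complex polynomial, then $p(z,\bar z)\ne0$ for almost every $z$. Hence a nonempty Zariski open subset of $\M_q$ contains $GG^*$ for almost every $G$. Likewise, a nonempty Zariski open set of pairs of $k$-dimensional subspaces contains $(M,\overline M)$ for almost every $M$. In this section a bar denotes complex conjugation.

\begin{lem}\label{real}
Let $\F$ be an operator-valued frame with the complement property. If $\Theta_\F$ is symmetric, then $\F$ is real. If $\F$ is real, then $J$ is unique up to a unimodular scalar.
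\end{lem}

\begin{proof}
Put $\beta_i(x,y)=\langle F_ix,y\rangle$. Then $\beta=\sum_i\beta_i$ is an inner product. The complement property says that no two nonzero vectors are orthogonal for all the $\beta_i$.

If $\Theta_\F$ is symmetric, there is an invertible conjugate-linear map $J$ with $\beta_i(x,Jy)=\beta_i(y,Jx)$. Conjugating this identity gives $\beta_i(Jy,x)=\beta_i(Jx,y)$. Therefore
\begin{equation}\label{eq:J}
\beta_i(J^2x,y)=\beta_i(Jy,Jx)=\beta_i(x,J^2y).
\end{equation}
So $J^2$ is self-adjoint for $\beta$, and eigenvectors with different eigenvalues are orthogonal for all the $\beta_i$. Hence $J^2$ is a scalar. Summing \eqref{eq:J} over $i$ with $x=y$ shows that this scalar is positive. After rescaling $J$ we have $J^2=I$, and \eqref{eq:J} shows that $\F$ is real.

If $J'$ is another such map, then $JJ'$ is linear and preserves every $\beta_i$. It is unitary for $\beta$, and its eigenvectors with different eigenvalues are again orthogonal for all the $\beta_i$. So $JJ'$ is a scalar.
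\end{proof}

\begin{proof}[Proof of Theorem \ref{frames}]
Part (iii) and the last assertion follow from Theorem \ref{main} and Lemma \ref{real}. In (ii) we have $D\le2$, while $x$ and $Jx$ are different signals for almost every $x$.

For (i) we use a parity argument, as in \cite{GHT}. The map
$$\phi([x])=\Theta_\F(xx^*)\Big/\sum_i\langle F_ix,x\rangle$$
is a smooth map from the closed manifold $\C\PP^{n-1}$ into a real affine space of the same dimension $2n-2$. It is not onto, so every regular value has an even number of preimages. For almost every $x$ we have $\Theta_\F(xx^*)\in Y_0$, and then $\phi([x])$ is a regular value by Lemma \ref{basic}(b). So it has a second preimage.
\end{proof}

The following example shows how the hypotheses are checked for structured measurements.

\begin{exam}
For $x\in\C^n$ let $p_x(z)=\sum_{j=0}^{n-1}x_jz^j$. Fix distinct radii $\rho_1,\dots,\rho_q>0$, and let $\F$ measure $|p_x(z)|^2$ at $2n-1$ distinct points of each circle $|z|=\rho_l$. Knowing $\Theta_\F(A)$ is the same as knowing the sums
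$$\sum_{j-k=t}A_{jk}\rho_l^{j+k},\qquad |t|<n,\quad 1\le l\le q.$$
All minors of a generalized Vandermonde matrix with distinct positive nodes are nonzero. Hence
$$\nu(\F)=\sum_{|t|<n}\min\{q,n-|t|\}=q(2n-q).$$
For the same reason, each nonzero diagonal of a matrix in $\ker\Theta_\F$ has at least $q+1$ nonzero entries. The nonzero entries of the highest such diagonal form the diagonal of a triangular submatrix. So $\F$ has the $q$-complement property; this is the classical construction of transitive spaces, see \cite{Az,DMR}.

Now add {\it any} positive semidefinite matrix $F$ outside the span of $\F$. If $q\ge2$, the enlarged frame recovers almost every positive semidefinite matrix of rank $q$.

If $q=1$ and $\rho_1=1$, then $\F$ gives the one-dimensional Fourier intensities. It is real, with $(Jx)_j=\bar x_{n-1-j}$. The enlarged frame recovers almost every signal unless $\langle FJx,Jx\rangle=\langle Fx,x\rangle$ for all $x$, and in that case it recovers almost every signal up to $J$. The special case in which the extra measurement is some $|x_j|^2$ was treated in \cite{BP}.
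\end{exam}

We turn to subspaces. A subspace $M$ is {\it phase-retrievable} with respect to $\F$ if the compressed frame $\F|_M=\{P_MF_iP_M\}$ is phase-retrievable for $M$, where $P_M$ is the orthogonal projection. For an operator-valued frame, let $d(\F)$ be the largest dimension of a subspace $M$ for which $\F|_M$ has the complement property.

For an ordinary frame this agrees with \eqref{eq:d}. Indeed, $\F|_M$ has the complement property if and only if
\begin{equation}\label{eq:cp}
M\cap\F_\Lambda^\perp=\{0\}\quad\text{or}\quad M\cap\F_{\Lambda^c}^\perp=\{0\}\qquad\text{for every }\Lambda,
\end{equation}
and a generic $k$-dimensional subspace meets any given subspace of codimension at least $k$ trivially.

\begin{theo}\label{subspaces}
Let $\F$ be an operator-valued frame for $\C^n$, and let $d=d(\F)$.
\begin{enumerate}
\item[(i)] Every phase-retrievable subspace has dimension at most $d$.
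\item[(ii)] Almost every subspace of dimension $k\le(d+1)/2$ is phase-retrievable.
\item[(iii)] The same holds for $k\le d/2+1$, provided that some compression $\F|_M$ with $\dim M=d$ has the complement property, is not real, and satisfies $\nu(\F|_M)\ge2d$.
\end{enumerate}
\end{theo}

\begin{proof}
Part (i) is the necessity of the complement property. For the rest we may assume that $k\ge2$, and then $2\le k\le d$. Call a pair $(M_1,M_2)$ of $k$-dimensional subspaces good if $M_1\otimes M_2$ contains no nonzero matrix of rank at most two from $\ker\Theta_\F$. Good pairs form a Zariski open set, and $M_1$ is phase-retrievable if $(M_1,\overline{M_1})$ is good. So it suffices to find one good pair.

Let $M$ be a $d$-dimensional subspace such that $\F|_M$ has the complement property. Let $\mathcal I$ be the set of matrices of rank two in $(M\otimes\overline M)\cap\ker\Theta_\F$. Among the pairs with $M_1\subseteq M$ and $M_2\subseteq\overline M$, those for which $M_1\otimes M_2$ contains a given element of $\mathcal I$ have codimension $4(d-k)$. Hence a good pair exists if $\dim\PP\mathcal I<4(d-k)$.

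Lemma \ref{dim} gives $\dim\PP\mathcal I\le2d-4$, which proves (ii). For $M$ as in (iii) we have $D=1$, by Theorem \ref{rankone} and Lemma \ref{real}. Then Lemma \ref{dim} gives $\dim\PP\mathcal I\le2d-5$, which proves (iii).
\end{proof}

\begin{rem}
The bound (i) is attained by every phase-retrievable frame. The bound (ii) is attained by every real frame with the complement property. For such a frame $d=n$, and if $\dim M>(n+1)/2$, then $M\cap JM$ is a $J$-invariant subspace of dimension at least two. It contains a vector $x$ with $Jx\notin\C x$.

Part (iii), applied to a basis of $\C^{4k-4}$, recovers the theorem of \cite{CEHV} that almost every frame of $4k-4$ vectors in $\C^k$ is phase-retrievable.
\end{rem}

\section{Two questions on real frames}

In this section $\F=\{f_i\}_{i=1}^N$ is a frame for $\R^n$, and all signals are real. A subspace is then phase-retrievable if and only if it satisfies \eqref{eq:cp}. It is {\it maximal} if no larger phase-retrievable subspace contains it. The introduction of \cite{HJLS} asks for the possible dimensions of maximal subspaces, and that paper finds them for bases. For $x\ne0$ put
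$$\supp x=\{i:\langle x,f_i\rangle\ne0\},\qquad \rho(x)=\dim\spn\F_{\supp x}.$$

\begin{prop}
Let $M\ne\{0\}$ be a phase-retrievable subspace. The largest dimension of a phase-retrievable subspace containing $M$ is
$$k=\min\Big\{d(\F),\ \min_{0\ne x\in M}\rho(x)\Big\}.$$
The dimensions of the maximal phase-retrievable subspaces are exactly the numbers $\min\{d(\F),\rho(x)\}$ with $0\ne x\in\R^n$.
\end{prop}

\begin{proof}
If a phase-retrievable subspace contains $x\neq0$, then \eqref{eq:cp} with $\Lambda=\supp x$ shows that its dimension is at most $\rho(x)$. This gives the upper bound.

Next, for each $\Lambda$ there is a set $\Omega\in\{\Lambda,\Lambda^c\}$ with $M\cap\F_\Omega^\perp=\{0\}$ and $\dim\spn\F_\Omega\ge k$. If both intersections in \eqref{eq:cp} are trivial, take the part with the larger span. If, say, $0\ne x\in M\cap\F_{\Lambda^c}^\perp$, then $\supp x\subseteq\Lambda$, and we take $\Omega=\Lambda$. A generic $k$-dimensional subspace containing $M$ meets each of these spaces $\F_\Omega^\perp$ trivially, so it is phase-retrievable.

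For the last assertion, apply the first one to a maximal subspace, and to the line $\R x$.
\end{proof}

Following \cite{HJLS}, we say that $\F$ has the {\it exact PR-redundancy property} if, for each $i$, there are two signals whose measurements differ at $f_i$ and nowhere else. Equivalently, for each $i$ some product of two linear forms vanishes at all the $f_j$ with $j\ne i$, but not at $f_i$. The next result answers the question at the end of Section 3 of \cite{HJLS}.

\begin{prop}
Let $n/2\le k\le n$. The largest length of a frame $\F$ for $\R^n$ with the exact PR-redundancy property and $d(\F)=k$ is
$$n(n+1)/2-(n-k)^2.$$
\end{prop}

\begin{proof}
The matrices $f_if_i^t$ of such a frame are linearly independent. The frame lies in a union $V_1\cup V_2$ of two $k$-dimensional subspaces, and $V_1^\perp\cap V_2^\perp=\{0\}$. So the matrices $uv^t+vu^t$ with $u\in V_1^\perp$ and $v\in V_2^\perp$ span a space of dimension $(n-k)^2$. This space is orthogonal to every $f_if_i^t$, which proves the upper bound.

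Conversely, take the standard basis $e_1,\dots,e_n$, together with the vectors $e_i+e_j$, $i<j$, for which $j\le k$ or $i>n-k$. This frame has the stated length. The product $x_ix_j$ is nonzero only at $e_i+e_j$, and the product $x_i(x_i-\sum_{j\ne i}x_j)$ is nonzero only at $e_i$. So the frame has the exact PR-redundancy property. It lies in two coordinate subspaces of dimension $k$, so $d(\F)\le k$. A smaller value of $d(\F)$ would contradict the upper bound.
\end{proof}

\end{document}
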